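# A short proof of strong duality for distributionally robust stochastic programs based on trimmings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the worst-case expectation of a loss over all distributions that are concentrated on a given event and lie within a given Wasserstein distance of the trimmings of an empirical measure. Esteban-Pérez and Morales (2022) reformulated this problem by strong duality. We prove their theorem by mixing two finitely supported transportation plans and sorting $N$ numbers. No minimax, separation, conjugacy or linear programming duality theorem is used. The proof covers every real-valued Borel loss when the transportation budget exceeds its minimum. At the minimum budget, the theorem is false without regularity conditions. We prove it there under conditions that cover the original applications, and identify the dual value when they fail.

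**Key words:** Distributionally Robust Optimization, Trimmings, Partial Mass Transportation, Strong Duality

## 1. Introduction

A decision maker who observes side information before acting would like to minimize a *conditional* expected cost, but usually holds only a sample from the *joint* distribution of the covariates and the uncertainty. Esteban-Pérez and Morales (2022) address this mismatch with Distributionally Robust Optimization (DRO). Their adversary selects a fraction of the sample and transports it to the conditioning event, subject to a budget. The tractability of the model rests on their Theorem 1, which turns the adversary's problem into a minimization over $N+2$ scalars, where $N$ is the sample size. That theorem is the subject of this paper.

The original proof fixes the weights of the selected sample points, disintegrates the transportation plan, and invokes Lagrangian duality for the resulting problem over measures. It then exchanges a supremum and an infimum by the theorem of Sion (1958), and finally dualizes a linear program in the weights.

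For a Wasserstein ball with a fixed center, several proofs of duality are available. Mohajerin Esfahani and Kuhn (2018) rely on conic duality for moment problems, and Blanchet and Murthy (2019) on Fenchel duality and approximation. Gao and Kleywegt (2023) construct nearly worst-case distributions from the optimality conditions of the dual. The simplest proof we know is that of Zhang et al. (2022), which is also the one presented by Kuhn et al. (2025, Theorem 4.18). It shows that the worst-case loss is concave in the radius, applies the Legendre transform twice, and concludes by an interchangeability principle. It assumes a fixed center and a positive radius. To reach the theorem on trimmings, one must adapt it to a variable center, dualize the weights, and treat the minimum budget separately.

Other works deal with richer ambiguity sets. Nietert et al. (2023) prove duality, under a Slater condition, for the trimming-based set intersected with a second-moment constraint. Chen and Roth (2026) use perturbation duality to handle conditional moment constraints. Li and Wu (2026) study intersections of balls and reach boundary radii under Lipschitz and coercivity assumptions, by way of Prokhorov's theorem.

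This paper makes two contributions:

1. *An elementary proof.* We write down an optimal dual solution and check it directly. The multiplier of the budget is an infimum of ratios, and the other multipliers come from sorting. This replaces the three duality steps of the original proof. Compared with the route through Zhang et al. (2022), it dispenses with the value function, its conjugates, the biconjugation theorem and the linear programming dual.

2. *The full range of budgets.* Above the minimum budget, we need no convexity, continuity or growth condition. The original statement also includes the minimum budget, with no stated condition on the loss or the event, and in that generality it is false. We give counterexamples, prove the statement under the appropriate conditions, and compute the dual value in all remaining cases.

The individual devices are classical. The comparison of ratios is the one-dimensional step in the proof of the Hahn–Banach theorem (Rudin 1991, Theorem 3.2). It expresses the same monotonicity of slopes that underlies Zhang et al. (2022). Mixing two plans to meet a budget exactly appears in Gao and Kleywegt (2023). The sorting step is the greedy knapsack solution of Dantzig (1957), or equivalently the formula of Rockafellar and Uryasev (2000) for the conditional value at risk. The minimum budget is handled by a standard penalty argument. The simplification comes from applying these devices directly to finitely supported plans, so that no problem over measures has to be dualized.

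Section 2 states and proves the theorem, Section 3 examines the minimum budget, and Section 4 concludes.

**Notation.** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and an exponent $p\in[1,\infty)$. The Dirac measure at $\xi$ is $\delta_\xi$, and $a^+=\max\{a,0\}$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The decision $\mathbf x$ is fixed throughout, so we write $f(\xi)$ for the loss $f(\mathbf x,\xi)$, where $\xi=(\mathbf z,\mathbf y)$ collects the covariates and the uncertainty.

## 2. Strong duality for the trimming-based ambiguity set

We first describe the two problems, then prove two short lemmas, and finally derive the theorem from them.

### 2.1. Preliminaries

Let $\widehat{\mathbb Q}_N=\frac1N\sum_{i=1}^N\delta_{\widehat\xi_i}$ be the empirical measure of a sample in $\mathbb R^d$, with repetitions allowed. Let $\alpha\in(0,1]$, and let $\widetilde\Xi\subseteq\mathbb R^d$ be a nonempty Borel set. The loss $f:\widetilde\Xi\to\mathbb R\cup\{-\infty\}$ is Borel and not identically $-\infty$. We write $c_i(\xi)=\|\xi-\widehat\xi_i\|^p$.

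**Definition 1 (Trimmings and partial transportation).** The trimming set $\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N)$ consists of the probability measures $R\le\widehat{\mathbb Q}_N/\alpha$. For a probability measure $Q$,

$$
\mathcal W_p^p\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),Q\big)=\inf_\Pi\int\|\xi-\zeta\|^p\,\Pi(d\zeta,d\xi),
$$

where $\Pi$ ranges over the probability measures with first marginal in $\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N)$ and second marginal $Q$. The integral is the *cost* of $\Pi$.

Given a budget $\widetilde\rho$, the two problems, with their original labels, are

$$
\text{(SP2)}\qquad V=\sup\Big\{\mathbb E_Q[f]\;:\;Q(\widetilde\Xi)=1,\ \ \mathcal W_p^p\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),Q\big)\le\widetilde\rho\Big\}
$$

and

$$
\begin{aligned}
\text{(SP2}'\text{)}\qquad V'=\inf_{\lambda\ge0,\ \theta\in\mathbb R,\ \mu_i\ge0}\quad&\lambda\widetilde\rho+\theta+\frac1{N\alpha}\sum_{i=1}^N\mu_i\\
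\text{s.t.}\quad&\mu_i+\theta\ge\sup_{\xi\in\widetilde\Xi}\big(f(\xi)-\lambda c_i(\xi)\big),\qquad i\le N.
\end{aligned}
$$

In (SP2), we disregard any $Q$ under which the expectation is undefined. This convention is immaterial, since Step 1 below shows that no such $Q$ is feasible when $V'<+\infty$.

Put $K=\lceil N\alpha\rceil$ and

$$
w_1=\dots=w_{K-1}=\frac1{N\alpha},\qquad w_K=1-\frac{K-1}{N\alpha}.
$$

These weights lie in $(0,1/(N\alpha)]$ and add up to one. Let $d_1\le\dots\le d_N$ be the distances from the sample points to $\widetilde\Xi$. The *minimum transportation budget* $\underline\epsilon_{N\alpha}$ of Esteban-Pérez and Morales (2022, Definition 2) is given by

$$
\underline\epsilon_{N\alpha}^{\,p}=\sum_{k=1}^K w_k\,d_k^{\,p}.\tag{1}
$$

### 2.2. Simple transportation plans

The proof uses only plans that select $K$ sample points and send each of them to a single destination.

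**Definition 2 (Simple plans).** A *simple plan* $s$ consists of distinct indices $i_1,\dots,i_K\le N$ and destinations $\xi_1,\dots,\xi_K\in\widetilde\Xi$ at which $f$ is finite. Its *loss* and its *excess cost* are

$$
F(s)=\sum_{k=1}^K w_kf(\xi_k),\qquad \Delta(s)=\sum_{k=1}^K w_kc_{i_k}(\xi_k)-\widetilde\rho .
$$

The first lemma produces feasible solutions of (SP2), and the second produces feasible solutions of (SP2′).

**Lemma 1 (Mixing).** *Let $s,s'$ be simple plans and $\tau\in[0,1]$. If $\tau\Delta(s)+(1-\tau)\Delta(s')\le0$, then $\tau F(s)+(1-\tau)F(s')\le V$. In particular, $F(s)\le V$ whenever $\Delta(s)\le0$.*

*Proof.* Let $\Pi_s=\sum_kw_k\delta_{(\widehat\xi_{i_k},\xi_k)}$. Its first marginal is at most $\widehat{\mathbb Q}_N/\alpha$, because the indices are distinct and $w_k\le1/(N\alpha)$. The same is then true of $\tau\Pi_s+(1-\tau)\Pi_{s'}$, whose cost is at most $\widetilde\rho$. The second marginal of this mixture is therefore feasible in (SP2), and its expected loss is $\tau F(s)+(1-\tau)F(s')$. ∎

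**Lemma 2 (Sorting).** *Suppose that $\lambda\ge0$ and $t\in\mathbb R$ satisfy*

$$
F(s)-\lambda\Delta(s)\le t\qquad\text{for every simple plan }s.\tag{2}
$$

*Then (SP2′) has a feasible solution with objective value at most $t$.*

*Proof.* Let $\varphi_i=\sup_{\xi\in\widetilde\Xi}(f(\xi)-\lambda c_i(\xi))>-\infty$, and number the sample so that $\varphi_1\ge\dots\ge\varphi_N$. In (2), take the indices $1,\dots,K$ and maximize over each destination separately. This gives $\lambda\widetilde\rho+\sum_{k\le K}w_k\varphi_k\le t$, so all the $\varphi_i$ are finite. The choice $\theta=\varphi_K$, $\mu_i=(\varphi_i-\theta)^+$ is feasible, and its objective value is

$$
\lambda\widetilde\rho+\varphi_K+\frac1{N\alpha}\sum_{k<K}(\varphi_k-\varphi_K)=\lambda\widetilde\rho+\sum_{k\le K}w_k\varphi_k\le t.\qquad∎
$$

### 2.3. The reformulation theorem

For a real-valued loss, the following assumption is needed only at the minimum budget.

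**Assumption 1.** The set $\widetilde\Xi$ is closed, $f$ is upper semicontinuous, and there is $L\ge0$ such that

$$
f(\xi)\le L(1+\|\xi\|^p)\qquad\text{for all }\xi\in\widetilde\Xi.\tag{3}
$$

**Theorem 1 (Strong duality).** *We have $V=V'$ in each of the following cases:*

*(i) $\widetilde\rho>\underline\epsilon_{N\alpha}^{\,p}$ and $f$ is real-valued;*

*(ii) $\widetilde\rho\ge\underline\epsilon_{N\alpha}^{\,p}$ and Assumption 1 holds.*

*In case (i), the infimum in (SP2′) is attained whenever it is finite.*

*Proof.* **Step 1: $V\le V'$.** Let $Q$ and $(\lambda,\theta,\mu)$ be feasible, and let $\eta>0$. Choose $\Pi$ as in Definition 1 with cost at most $\widetilde\rho+\eta$. For a sample point $\zeta$, put $\mu(\zeta)=\min\{\mu_i:\widehat\xi_i=\zeta\}$. The constraints of (SP2′) give

$$
f(\xi)\le\lambda\|\xi-\zeta\|^p+\theta+\mu(\zeta)\qquad\Pi\text{-almost surely}.
$$

The right-hand side is integrable, $\mu\ge0$, and the first marginal of $\Pi$ is at most $\widehat{\mathbb Q}_N/\alpha$. Hence

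$$
\mathbb E_Q[f]\le\lambda(\widetilde\rho+\eta)+\theta+\frac1{N\alpha}\sum_{i=1}^N\mu_i.
$$

Letting $\eta\downarrow0$ proves the claim. For the reverse inequality, we may now assume $V<+\infty$.

**Step 2: $V'\le V$ if some simple plan has $\Delta<0$.** By Lemma 1, $V$ is finite, and so is the nonnegative number

$$
\lambda=\inf_{u:\ \Delta(u)<0}\ \frac{V-F(u)}{|\Delta(u)|},\tag{4}
$$

where $u$ ranges over simple plans. We check (2) with $t=V$. If $\Delta(s)<0$, it holds by the definition of $\lambda$. If $\Delta(s)\ge0$, take any $u$ with $\Delta(u)<0$, and mix $s$ and $u$ with weights proportional to $|\Delta(u)|$ and $\Delta(s)$, respectively. The mixture has zero excess cost, so Lemma 1 gives

$$
|\Delta(u)|\,\big(F(s)-V\big)\le\Delta(s)\,\big(V-F(u)\big).
$$

Dividing by $|\Delta(u)|$ and taking the infimum over $u$, we get $F(s)-V\le\lambda\Delta(s)$. Lemma 2 now yields a feasible solution of (SP2′) with value at most $V$.

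This proves case (i), including attainment. Indeed, by (1), sending the $K$ sample points nearest to $\widetilde\Xi$ to almost nearest points of $\widetilde\Xi$ gives a simple plan with $\Delta<0$.

**Step 3: $V'\le V$ if Assumption 1 holds and every simple plan has $\Delta\ge0$.** Fix a real number $t>V$. By Lemma 2, it suffices to show that (2) holds for some $\lambda\ge0$. Suppose not. Then, for each integer $n\ge1$, there is a simple plan $s_n$ with

$$
F(s_n)>t+n\Delta(s_n)\ge t .
$$

By (3) and $\|\xi\|^p\le2^p(c_i(\xi)+\|\widehat\xi_i\|^p)$, there are constants $a,b$ such that $F(s)\le a+b\Delta(s)$ for all simple plans. Thus $(n-b)\Delta(s_n)<a-t$, which forces $\Delta(s_n)\to0$.

Since all the $w_k$ are positive, the destinations of the $s_n$ are bounded. Along a subsequence, the indices are therefore constant and the destinations converge in the closed set $\widetilde\Xi$. The limit $s$ has $\Delta(s)=0$, and $F(s)\ge t$ by upper semicontinuity. In particular, $f$ is finite at its destinations, so $s$ is a simple plan. Lemma 1 gives $V\ge t$, a contradiction. Steps 2 and 3 together prove case (ii). ∎

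Formula (4) has a direct interpretation. The optimal price of the budget is the infimum, over plans that underspend, of the loss forgone per unit of budget saved. Given that price, $\theta$ is the penalized loss of the last sample point retained, and $\mu_i$ is the advantage of point $i$ over it.

**Remark 1 (Sparse distributions).** Steps 2 and 3 use $V$ only through Lemma 1. They remain valid if $V$ is replaced by the supremum over the mixtures in that lemma. Under the hypotheses of Theorem 1, the value of (SP2) is thus unchanged if $Q$ is restricted to have at most $2\lceil N\alpha\rceil$ atoms.

## 3. The case $\widetilde\rho=\underline\epsilon_{N\alpha}^{\,p}$

The minimum budget matters in practice, because it is the budget at which the model recovers the nearest-neighbors method. Assumption 1 covers the settings in which Esteban-Pérez and Morales (2022) use it. Their analysis of the ambiguity set takes $\widetilde\Xi$ closed (Proposition EC.2), and their consistency result assumes a continuous loss satisfying (3) (Theorem 3). Their convex reformulation (Theorem EC.2) concerns a maximum of finitely many proper, concave and upper semicontinuous functions. Each of these has an affine majorant, so (3) holds there too.

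The next example shows that none of the three conditions in Assumption 1 can be dropped.

**Example 1.** Take $N=1$, $p=1$, any $\alpha\in(0,1]$, and the norm $\|(z,y)\|=|z|+|y|$. Let $\widehat\xi_1=(1,0)$ and $\widetilde\Xi=\{0\}\times Y$, where $0$ lies in the closure of $Y\subseteq\mathbb R$. Set $\widetilde\rho=\underline\epsilon_{N\alpha}=1$. Since $c_1(0,y)=1+|y|$, the only distribution that can be feasible in (SP2) is $\delta_{(0,0)}$. In (SP2′) we may take $\mu_1=0$, so that

$$
V'=\inf_{\lambda\ge0}\ \sup_{y\in Y}\big(f(0,y)-\lambda|y|\big).
$$

Each row below violates exactly one condition.

| $Y$ | $f(0,y)$ | Condition violated | $V$ | $V'$ |
|---|---|---|---|---|
| $\mathbb R$ | $y^2$ | growth bound (3) | $0$ | $+\infty$ |
| $\mathbb R$ | $1$ if $y\ne0$, and $0$ otherwise | upper semicontinuity | $0$ | $1$ |
| $(0,\infty)$ | $0$ | closedness | $-\infty$ | $0$ |

The second row adapts the zero-radius example of Zhang et al. (2022, Remark 3).

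We can also say what (SP2′) computes when Assumption 1 fails. For $\xi$ in the closure $\operatorname{cl}\widetilde\Xi$, define the upper semicontinuous envelope

$$
\overline f(\xi)=\inf_{r>0}\ \sup\{f(\xi'):\xi'\in\widetilde\Xi,\ \|\xi'-\xi\|<r\}.
$$

**Proposition 1 (Dual value without regularity).** *Let $\widetilde\rho\ge\underline\epsilon_{N\alpha}^{\,p}$. If (3) fails for every $L$, then $V'=+\infty$. Otherwise, $V'$ is the value of (SP2) with $(f,\widetilde\Xi)$ replaced by $(\overline f,\operatorname{cl}\widetilde\Xi)$.*

*Proof.* Any feasible solution of (SP2′) gives $f\le\theta+\mu_1+\lambda c_1$ on $\widetilde\Xi$, which implies (3) for some $L$. This proves the first claim.

For the second, note that a continuous function on $\mathbb R^d$ dominates $f$ on $\widetilde\Xi$ if and only if it dominates $\overline f$ on $\operatorname{cl}\widetilde\Xi$. The replacement therefore preserves both (3) and the feasible set of (SP2′). It also preserves (1). The pair $(\overline f,\operatorname{cl}\widetilde\Xi)$ satisfies Assumption 1, so Theorem 1(ii) applies. ∎

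Consequently, under (3), the original statement holds at the minimum budget exactly when passing to $(\overline f,\operatorname{cl}\widetilde\Xi)$ leaves the value of (SP2) unchanged. Without (3), it holds exactly when $V=+\infty$.

## 4. Conclusions

We have derived the dual reformulation of trimming-based DRO from two operations on finitely supported plans. Mixing two plans gives the multiplier of the budget, and sorting gives the remaining multipliers. Above the minimum budget, this proves the theorem for every real-valued Borel loss and exhibits an optimal dual solution whenever the value is finite. At the minimum budget, one application of the Bolzano–Weierstrass theorem completes the proof, under conditions none of which can be omitted.
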